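# A Precise Performance Analysis of Non-Convex Regression under Orthogonally Invariant Designs

Claude

*Autonomous unpublished manuscript*

**Abstract.** We consider $n$ measurements $\mathbf y=\mathbf X\boldsymbol\beta_\star+\mathbf z$ of a vector in $\mathbb R^p$, where $n/p\to\delta$ and $\mathbf X$ has Haar singular vectors and an arbitrary bounded spectrum without outliers. For a separable loss and a separable penalty, neither of which has to be convex, we determine the limiting optimal cost of penalized regression and the set of limiting risks of its near-minimizers. This covers support vector regression with sparse or quantized weights, $\ell_0$-penalized ridge regression, and bounded robust losses. The results follow from a variational formula of Parisi type for the smallest value of $\|\mathbf r-\mathbf X\mathbf v\|$ when the empirical distributions of the entries of $\mathbf v$ and $\mathbf r$ are prescribed. No high-temperature, replica-symmetry or stability condition is imposed. For orthogonal $\mathbf X$, the formula gives the distance between two randomly rotated permutation orbits, and is thus a kinematic formula without convexity.

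## I. Introduction

**Motivation.** Sifaou, Kammoun and Alouini [1] computed the feasibility threshold of hard support vector regression (H-SVR) and the risks of hard and soft SVR in proportional dimensions. Their tool, the convex Gaussian min-max theorem [2], [3], needs a convex problem and a Gaussian design. They name correlated features as a direction for further work. Convexity, for its part, is lost as soon as the weights are sparse or quantized, or the loss is capped to limit the influence of outliers.

The standard model of a dependent design keeps the singular vectors uniformly random and lets the singular values be arbitrary. It contains Gaussian matrices, random orthogonal frames, products of Gaussian matrices, and Gaussian features whose covariance has random eigenvectors. Replica computations for this model go back to [4], [5], and they predict that non-convex problems require a whole hierarchy of order parameters [6]. We prove an exact formula in this setting.

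**Contributions.**

1. We compute the limit of $\min\|\mathbf r-\mathbf X\mathbf v\|^2/(2p)$ over vectors with prescribed empirical distributions (Theorem 1). This decides which distributions of weights and residuals can occur together.
2. We deduce the optimal cost and the possible risks of non-convex penalized regression, at every sampling ratio (Theorem 2).
3. We develop a cavity method for Haar matrices, for which Gaussian interpolation is unavailable. A small set of *probe* coordinates controls all overlaps. One bound switches on the spectrum a few coordinates at a time and rests on a discrete maximum principle. The other adds dimensions by random reflections.

**Related works.** For orthogonally invariant designs, the replica prediction was proved for convex problems in [7], under strong convexity or additional concentration hypotheses. The orthogonally invariant Ising spin glass was solved at high temperature in [8] and at all temperatures in [9]. That model has one Haar matrix, binary spins and a quadratic Hamiltonian. A general loss brings in a second Haar matrix, and we allow arbitrary distributions on both sides.

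For Gaussian designs, non-convex regression was analyzed under a stability condition in [10], and Parisi formulas were conjectured in [11], [12]. Perceptron free energies were then identified in [13], [14]. Gaussian designs are a special case below, but our claim of novelty concerns general spectra.

Three ideas are borrowed. The lower bound on the free energy follows the Aizenman–Sims–Starr scheme [15]. Enforcing the Ghirlanda–Guerra identities at a maximizer of an enriched free energy is due to Mourrat [16]. Fixing the empirical distribution to make the one-site functional concave is due to Chen, Ho and Issa [17], following [18], [19]. We include a proof of the case we need (Lemma 6).

## II. Problem formulation

Let $\mathbf y=\mathbf X\boldsymbol\beta_\star+\mathbf z$, where $\|\mathbf X\|$ and the entries of $\boldsymbol\beta_\star$ are of order one. For a loss $\mathcal L$ and a penalty $f$, we minimize

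$$
\mathcal C_p(\mathbf w)=\frac1p\sum_{i=1}^n\mathcal L\big(y_i-(\mathbf X\mathbf w)_i\big)+\frac1p\sum_{j=1}^pf(w_j).\tag{1}
$$

If $\mathbf X$ has independent $\mathcal N(0,1/p)$ entries, $\mathcal L(u)=C(|u|-\epsilon)_+$ and $f(u)=u^2/2$, this is the soft SVR of [1] with $\mathbf w$ rescaled by $\sqrt p$.

**Risk.** The risk used in [1] becomes $\mathcal R(\mathbf w)=\|\mathbf w-\boldsymbol\beta_\star\|^2/p$.

**Types.** The *type* of $(\mathbf v,\mathbf r)\in\mathbb R^p\times\mathbb R^n$ is the pair formed by the empirical law of $(\beta_{\star,j},v_j)_{j\le p}$ and that of $(z_i,r_i)_{i\le n}$. In each law we call the first variable the *mark* and the second the *value*. Both $\mathcal C_p(\mathbf w)$ and $\mathcal R(\mathbf w)$ are functions of the type of $(\mathbf v,\mathbf X\mathbf v)$, where $\mathbf v=\mathbf w-\boldsymbol\beta_\star$. Convergence of types refers to the Wasserstein distance $W_2$.

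## III. Main results

**Assumption 1.**

- $n/p\to\delta\in(0,\infty)$. We write $\delta_1=1$ and $\delta_2=\delta$.
- $\mathbf X=O_2^T\Sigma O_1$, where $\Sigma$ is a deterministic $n\times p$ diagonal matrix and $O_1,O_2$ are independent Haar orthogonal matrices.
- The spectral laws of $\mathbf X^T\mathbf X$ and $\mathbf X\mathbf X^T$ converge to compactly supported laws, and the largest distance from an eigenvalue to the corresponding support tends to zero. The limit for $\mathbf X^T\mathbf X$ is denoted by $\rho$.
- $\boldsymbol\beta_\star$ and $\mathbf z$ are deterministic, and their empirical laws converge in $W_2$ to $\mu_1$ and $\mu_2$.

Random $\Sigma,\boldsymbol\beta_\star,\mathbf z$ that are independent of $O_1,O_2$ are covered by conditioning. A *limit type* is a pair $\nu=(\nu_1,\nu_2)$, where $\nu_e$ is the law of a pair $(A_e,V_e)$ with $A_e\sim\mu_e$ and $Q_e:=\mathbb EV_e^2<\infty$.

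### A. Attainable types

The spectrum enters through

$$
\mathcal G(x)=\inf_c\Big\{\frac{c-1}2-\frac12\int\log(c+xt)\,\rho(dt)\Big\},\qquad
\omega(x,y)=\inf_{u>0}\Big\{\mathcal G(x-uxy)+\frac\delta2\Big(\frac1u-1+\log u-y\Big)\Big\}.
$$

The first infimum is over $c$ such that $c+xt>0$ on the support of $\rho$, and $\omega$ is defined for $x,y\ge0$. It is a form of the rank-one spherical integral that appears in [5].

A parameter $\vartheta$ consists of an integer $k\ge1$, numbers $0<\gamma_1<\dots<\gamma_k$ and, for each $e\in\{1,2\}$, numbers $\chi^e>0$ and $0=q^e_0\le\dots\le q^e_k=Q_e$. Set

$$
\ell^e_j=\chi^e+\sum_{i=j}^k\gamma_i(q^e_i-q^e_{i-1}),\qquad c^e_j=\ell^e_j+\gamma_jq^e_{j-1},\qquad \ell_j=(\ell_j^e)_{e=1,2},
$$

so that $\ell^e_{k+1}=\chi^e$. The type enters through

$$
\mathcal S_e=\sup\sum_{j=1}^k\Big\{\frac{(\mathbb E\,V_eG_j)^2}{2c^e_j}-\frac{\mathrm{KL}_j}{\gamma_j}\Big\}.\tag{2}
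$$

The supremum is over real random variables $G_1,\dots,G_k$ coupled with $(A_e,V_e)$. Here $\mathrm{KL}_j<\infty$ is the expected relative entropy, with respect to $\mathcal N(0,1)$, of the law of $G_j$ given $(A_e,G_1,\dots,G_{j-1})$. Finally, let

$$
\mathcal D(\nu;\vartheta)=\sum_{j=1}^k\frac{\omega(\ell_{j+1})-\omega(\ell_j)}{\gamma_j}-\mathcal S_1-\delta\,\mathcal S_2,\qquad \mathcal D(\nu)=\sup_\vartheta\mathcal D(\nu;\vartheta).\tag{3}
$$

**Theorem 1 (Distance formula).** *Under Assumption 1, almost surely, the following hold for every limit type $\nu$.*

*(i) If the types of $(\mathbf v_p,\mathbf r_p)$ converge to $\nu$ along a subsequence, then $\liminf\|\mathbf r_p-\mathbf X\mathbf v_p\|^2/(2p)\ge\mathcal D(\nu)$ along that subsequence.*

*(ii) There are $(\mathbf v_p,\mathbf r_p)$ whose types converge to $\nu$ and such that $\|\mathbf r_p-\mathbf X\mathbf v_p\|^2/(2p)\to\mathcal D(\nu)$.*

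*In particular, $\nu$ is a limit of types of pairs $(\mathbf v,\mathbf X\mathbf v)$ if and only if $\mathcal D(\nu)=0$.*

**Remark 1 (Certificates).** The vectors in Theorem 1 may depend on $\mathbf X$ in any way. Each $\vartheta$ gives a lower bound that does not involve $n$ or $p$, and every unattainable type is excluded by some finite $k$.

### B. Penalized regression

**Assumption 2.**

- The loss is nonnegative, $|\mathcal L(u)-\mathcal L(u')|\le C(1+|u|+|u'|)|u-u'|$, and $\mathcal L(u)/u^2$ has a limit as $|u|\to\infty$.
- The penalty $f:\mathbb R\to[0,\infty]$ is lower semicontinuous and not identically infinite. Either $f(u)/u^2\to\infty$, or $f$ is locally bounded and $f(u)/u^2$ has a finite positive limit as $|u|\to\infty$.

Define

$$
\mathcal C(\nu)=\delta\,\mathbb E\mathcal L(A_2-V_2)+\mathbb Ef(A_1+V_1),\qquad \mathcal C_\star=\lim_{\eta\downarrow0}\ \inf\{\mathcal C(\nu):\mathcal D(\nu)\le\eta\}.
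$$

Let $\mathcal R_\star$ be the set of limits of $\mathbb EV_1^2$ along sequences of limit types with $\mathcal D\to0$ and $\mathcal C\to\mathcal C_\star$.

**Theorem 2 (Cost and risk).** *Under Assumptions 1 and 2, almost surely $\min\mathcal C_p\to\mathcal C_\star$. Moreover, $\mathcal R_\star$ is exactly the set of limit points of $\mathcal R(\mathbf w_p)$ over all sequences with $\mathcal C_p(\mathbf w_p)-\min\mathcal C_p\to0$. If $\mathcal R_\star$ is a single point, the risk of every global minimizer converges to it.*

**Remark 2 (Examples).** The loss may be quadratic, $\epsilon$-insensitive, capped, or Tukey's. The penalty may be $\ell_0$, $\ell_q$ with $q\le2$, SCAD or MCP, combined with any positive ridge term or any box constraint. It may also restrict the weights to a finite alphabet.

**Remark 3 (Feasibility of the H-SVR).** Let $f$ be zero on a compact set $\mathcal W$ and infinite elsewhere, and let $\mathcal L(u)=(|u|-\epsilon)_+^2$. If $\mathcal C_\star>0$, the H-SVR constraints eventually have no solution in $\mathcal W^p$. If $\mathcal C_\star=0$, they can be met in $\mathcal W^p$ up to a total squared violation $o(p)$. We do not claim exact feasibility in the second case.

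## IV. Analytical illustration

Take $k=1$ and let $\gamma_1\downarrow0$. Then $\mathcal S_e\to\mathsf w_e^2/(2\chi^e)$, where the Gaussian width $\mathsf w_e$ is the supremum of $\mathbb EV_eG$ over standard Gaussian variables $G$ independent of $A_e$. Hence

$$
\mathcal D(\nu)\ge\sup_\chi\Big\{-(Q_1,Q_2)\cdot\nabla\omega(\chi)-\sum_e\frac{\delta_e\mathsf w_e^2}{2\chi^e}\Big\}.
$$

This plays the role of Gordon's inequality for an arbitrary spectrum.

Suppose that $\mathbf X$ is orthogonal and $Q_1=Q_2=1$. Then $\nabla\omega(x,y)=-\frac12(1-uy,1-ux)$, where $u^2xy=1-u$. Write $\mathsf w_e=\sin\phi_e$ with $\phi_e>0$ and $\phi_1+\phi_2<\pi/2$. Choosing $1-u=\tan\phi_1\tan\phi_2$ and optimizing the ratio $x/y$ gives

$$
\mathcal D(\nu)\ge1-\sin(\phi_1+\phi_2).
$$

The two orbits therefore stay apart when $\mathsf w_1^2+\mathsf w_2^2<1$. This has the same form as the threshold for convex cones in [20]. Theorem 1 says that the higher levels of (3) supply the entire correction for non-convexity.

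## V. Conclusion

We obtained the exact asymptotics of penalized regression without convexity and without independent entries. Three questions remain. We do not know general conditions under which $\mathcal R_\star$ is a single point. The noise is additive, as in [1], so general teacher labels are not covered. Finally, the results concern global minimizers and do not say whether these can be computed efficiently.

## Appendix A. The cascade framework

### A. Paths and modes

A *path* is a nondecreasing map $K$ from $[0,1]$ to the positive semidefinite matrices. Paths converge if they converge almost everywhere and at $1$. A *step path* has levels $0=m_0<m_1<\dots<m_{k+1}=1$, equals $K_j$ on $[m_j,m_{j+1})$, and has $K_0=0$ and $K(1)=K_{k+1}$. Step paths are dense.

The *modes* of $K$ are $\hat K(s)=K(1)-sK(s)-\int_s^1K$ for $s<1$. For a step path, they equal $\hat K_j=\sum_{i\ge j}m_i(K_i-K_{i-1})$ on $[m_{j-1},m_j)$. For a sequence $x=(x_1,\dots,x_{k+1})$, put

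$$
\tau(x)=x_{k+1}+\sum_{j\le k}\frac{x_j-x_{j+1}}{m_j}.
$$

The coefficient of $x_1$ is positive and all others are negative. Also $\tau(1)=1$ and $\tau(\hat K)=K(1)$. Operations on sequences are taken termwise.

For a scalar step path $q$ with modes $\ell$, let

$$
c_j(q)=q(1)-\int_{m_j}^1q=\ell_j+m_jq_{j-1}=\ell_{j+1}+m_jq_j.
$$

Summation by parts gives

$$
\tau(\ell x)=q(1)\,x_{k+1}+\sum_{j\le k}c_j(q)\frac{x_j-x_{j+1}}{m_j}.\tag{4}
$$

### B. Ruelle cascades

Let $(v_\alpha)$ be the weights of the Ruelle cascade with parameters $m_1,\dots,m_k$, and let $\alpha\wedge\alpha'$ be the depth of the last common ancestor of two leaves. Brackets $\langle\cdot\rangle$ denote averages over independent samples, called replicas, from a random measure. We use three known facts.

**Fact 1** ([21, Chapters 2 and 4], [22]). Attach independent labels to the edges, identically distributed at each depth, and let $Y(\alpha)$ be a function of the labels leading to $\alpha$. Put $Y_k=Y$ and $Y_{j-1}=m_j^{-1}\log\mathbb E_je^{m_jY_j}$, assumed finite, where $\mathbb E_j$ integrates the label at depth $j$. Then $\log\sum v_\alpha e^{Y(\alpha)}$ has mean $Y_0$ and variance at most $C(m_1)$. Reweighting by $e^Y$ preserves the law of the array $(\alpha^l\wedge\alpha^{l'})$. Given this array, the labels are drawn from the root with densities $e^{m_j(Y_j-Y_{j-1})}$, independently on distinct branches.

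**Fact 2** ([21, Chapter 2], [23]). There is an array $U$, with $U_{ll}=1$ and $U_{12}$ uniform on $[0,1)$, whose discretization at any levels is the array of the corresponding cascade. Consider finitely many bounded, jointly exchangeable, positive semidefinite arrays with deterministic diagonals. Suppose that

$$
\mathbb E[Fg_{1,n+1}]=\frac1n\mathbb E[F]\,\mathbb E[g_{12}]+\frac1n\sum_{l=2}^n\mathbb E[Fg_{1l}]\tag{5}
$$

for every bounded function $F$ of the first $n$ replicas and every entrywise power $g$ of a nonnegative linear combination of the arrays. Then the arrays are jointly distributed as scalar paths evaluated at $U$.

**Fact 3** ([24]). On the $n$-ary tree of depth $k$, give a leaf the log-weight $\sum_jm_j^{-1}\sqrt{2\log n}\,g_{\alpha|j}$, with independent standard Gaussian edge variables. As $n\to\infty$, the law of $(\alpha^l\wedge\alpha^{l'})$ converges to its law in the cascade.

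### C. Cavity limits

In the *cascade model* of a step path $K$, a replica is a leaf $\alpha$ together with a vector $\xi$. This vector is the sum of $\mathcal N(0,K_j-K_{j-1})$ labels along the edges and of a fresh $\mathcal N(0,K_{k+1}-K_k)$ vector.

Consider random measures $\langle\cdot\rangle_N$ whose replicas carry vectors $\xi^l$ and an array $T_{ll'}$. We say that they have *limit* $(K,T)$ if their law under $\mathbb E\langle\cdot\rangle_N$ converges to the following one: $T_{ll'}=T(U_{ll'})$ and, given $U$, the $\xi^l$ are centered Gaussian with covariances $K(U_{ll'})$.

**Lemma 3.** *Suppose that $\langle\cdot\rangle_N$ has limit $(K,T)$. Adjoin a variable $\sigma$ ranging over a finite set, and reweight by $w_N$ to obtain $\langle\cdot\rangle'_N$. Assume that:*

- *$\log w_N-\log w(\xi,\sigma)\to0$ in probability before reweighting, for a continuous $w>0$;*
- *$(\log w_N)_-$ is uniformly integrable before reweighting, and $(\log w_N)_+$ after it.*

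*Then $\mathbb E\log\langle\sum_\sigma w_N\rangle_N$ and the reweighted law of the replicas converge, to limits that depend only on $K,T,w$.*

*Proof.* For weights clipped to $[1/J,J]$, approximate $\log x$ and $1/x$ by polynomials. Every quantity then becomes the expectation of a bounded continuous function of finitely many replicas. To remove the clipping, absorb $\sigma$ in the measure and use Jensen's inequality:

$$
\frac{\langle w_N\wedge J\rangle}{\langle w_N\rangle}\ge e^{-\langle(\log w_N-\log J)_+\rangle'},\qquad \langle w_N\wedge J\rangle\ge e^{-\langle(\log w_N)_-\rangle}.
$$

Clipping from below adds at most $1/J$. So, uniformly in $N$, clipping changes the logarithm by $o_J(1)$ in $L^1$ and the measure by $o_J(1)$ in expected total variation. ∎

**Lemma 4.** *Let $w=\exp(-\xi^TC\xi/2)$ with $C$ symmetric, and consider the condition*

$$
I+\hat K(0)^{1/2}C\hat K(0)^{1/2}\succ0.\tag{6}
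$$

*(a) In the cascade model of a step path satisfying (6), $\mathbb E\log\langle w\rangle=-\frac12\tau(\log\det(I+C\hat K))$. The reweighted replicas follow the cascade model with modes $\hat K(I+C\hat K)^{-1}$. The increments of that path are*

$$
(I+\hat K_jC)^{-1}(K_j-K_{j-1})(I+C\hat K_{j+1})^{-1},\qquad\hat K_{k+2}:=0.\tag{7}
$$

*(b) In the setting of Lemma 3, condition (6) holds if $\mathbb E\langle e^{\varepsilon|\xi|^2}\rangle'_N$ is bounded for some $\varepsilon>0$.*

*Proof.* (a) Condition (6) also holds for every smaller mode. Let $\xi_j$ be the sum of the first $j$ labels. Gaussian integration in Fact 1 gives $Y_j=\text{const}-\frac12\xi_j^TC(I+\hat K_{j+1}C)^{-1}\xi_j$, and the constants add up to the stated value. Under the reweighted transitions, $(I+\hat K_{j+1}C)^{-1}\xi_j$ has independent centered Gaussian increments with covariances (7).

(b) The hypothesis bounds $\mathbb E\log\langle w_Ne^{\varepsilon|\xi|^2}\rangle$ from above. Let $g=\log w+\varepsilon|\xi|^2$. In a cascade model, shifting the $j$th label by $m_j(K_j-K_{j-1})x$ and applying Jensen's inequality gives

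$$
\mathbb E\log\langle e^{g\wedge J}\rangle\ge\mathbb E\,(g\wedge J)(\xi+\hat K(0)x)-\tfrac12x^T\hat K(0)x,\qquad\xi\sim\mathcal N(0,K(1)).
$$

Pass to the limit by Lemma 3 and let $J\to\infty$. The right side is then bounded above in $x$, so $I+\hat K(0)^{1/2}(C-2\varepsilon I)\hat K(0)^{1/2}\succeq0$. This implies (6). ∎

Each weight below is either bounded above with $|\log w|\le C(1+|\xi|^2)$, or is a Gaussian weight satisfying (6) times a log-Lipschitz function. In both cases, the cascade models of step paths converging to $K$ also satisfy the hypotheses of Lemma 3. **We therefore compute with step approximations**, and write $\approx$ and $\lesssim$ for relations whose error vanishes as $N\to\infty$ and the approximation is refined. For a scalar path $K$ we use vanishing mesh, approximate from below on $[0,1)$, and approximate $K(1)$ strictly from above. All modes are then positive and at least $\hat K(1-)$.

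### D. A single site

Let $\zeta(\alpha)$ be a sum of centered Gaussian edge labels with variances $\Delta=(\Delta_1,\dots,\Delta_k)$. For $\sigma$ in a finite subset of $\mathbb R$, put

$$
W(\Delta,\lambda)=\mathbb E\log\sum_{\alpha,\sigma}v_\alpha e^{\lambda_\sigma+\sigma\zeta(\alpha)}.
$$

Let $R_j$ be the mean of $\sigma\sigma'$ given $\alpha\wedge\alpha'=j$, and let $R(1)=\mathbb E\langle\sigma^2\rangle$. We use the standard properties of the Parisi recursion [25]:

$$
0\le R_j-R_{j-1}\le C\Delta_j,\qquad \partial W/\partial\Delta_j=c_j(R)/2,\tag{8}
$$

where $C$ depends only on $\max|\sigma|$.

For a finitely supported law $\nu$ of $(A,V)$, let $W_\nu(\Delta)$ be the average over $A$ of $\inf_\lambda\{W(\Delta,\lambda)-\mathbb E[\lambda_V|A]\}$. Applying the Gibbs variational principle at each level and optimizing over $\sqrt{\Delta_j}$ gives

$$
S_\nu(q):=\sup_{\Delta\ge0}\Big\{W_\nu(\Delta)-\frac{c(q)\cdot\Delta}2\Big\}
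=\sup\Big\{\sum_{j\le k}\Big(\frac{(\mathbb EVG_j)^2}{2c_j(q)}-\frac{\mathrm{KL}_j}{m_j}\Big)+\mathsf H(V|A,G_1,\dots,G_k)\Big\}.\tag{9}
$$

Here $\mathsf H$ is Shannon entropy, and the couplings are as in (2).

## Appendix B. The free energy of a type class

In this appendix the marks take finitely many values, with positive limiting frequencies. Each $\nu_e$ is finitely supported and allows at least two values for each mark. The *class* of $\nu$ consists of all $(\mathbf v,\mathbf r)$ with prescribed counts of mark–value pairs, whose frequencies converge to $\nu$. For $\beta>0$, let

$$
F_p=\frac1p\,\mathbb E\log\sum_{\text{class}}e^{-\beta\|\mathbf r-\mathbf X\mathbf v\|^2/2}.
$$

For a pair $q=(q^e)$ of scalar step paths with common levels, modes $\ell$, and $q^e(1)=Q_e$, put

$$
\Omega(q)=\tau(\omega(\beta\ell)),\qquad \mathcal P(\nu,q)=\Omega(q)+\sum_e\delta_eS_{\nu_e}(q^e).
$$

**Proposition 5.**

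*(a) If the modes of $q$ are positive, then $\limsup F_p\le\mathcal P(\nu,q)$.*

*(b) For every $\varepsilon>0$ there are a type $\tilde\nu$ within $\varepsilon$ of $\nu$, with the same support and mark frequencies, and a pair $q$, such that $\liminf F_p\ge\mathcal P(\tilde\nu,q)-\varepsilon$.*

### A. Preliminaries

**Rows.** Moving the singular values by at most $\varepsilon$ changes $F_p$ by $O(\varepsilon)$. By Lemma 8, it changes $\Omega$ by $o_\varepsilon(1)$, uniformly in $q$. Since there are no outliers, we may therefore assume that there are finitely many distinct singular values. We may also assume that their multiplicities, and the dimensions of the kernels of $\mathbf X$ and $\mathbf X^T$, are either zero or asymptotically proportional to $N:=p$.

Call the entries of $\mathbf v$ and $\mathbf r$ *sites*. Call the entries of $O_1\mathbf v$ and $O_2\mathbf r$ the *coordinates* $x^e$ of blocks $e=1,2$. The Hamiltonian is $H=-\frac12\sum_ix_i^TB_ix_i$, a sum over *rows*:

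- a singular value $\sqrt t>0$ joins one coordinate of each block, with $B=\beta\begin{pmatrix}t&-\sqrt t\\-\sqrt t&1\end{pmatrix}$;
- each remaining coordinate forms its own row, with $B=0$ in block 1 and $B=\beta$ in block 2.

There are $\pi_\kappa N+o(N)$ rows of each kind $\kappa$. For $a\in\mathbb R^2$, viewed as a diagonal matrix and restricted to the blocks of a row, define

$$
\varphi(a)=-\frac12\sum_\kappa\pi_\kappa\log\det(a+B_\kappa),\qquad
\Psi(a,\ell)=\varphi(a)+\frac12\sum_e\delta_e(a^e\ell^e-1-\log\ell^e).
$$

The domain consists of those $a$ for which all $a+B_\kappa\succ0$. We have

$$
\omega(\beta\ell)=\min_a\Psi(a,\ell),\quad\text{attained exactly when}\quad\ell^e=\delta_e^{-1}\sum_\kappa\pi_\kappa\big[(a+B_\kappa)^{-1}\big]_{ee}.\tag{10}
$$

Indeed, by scaling we can take $\beta=1$. Writing $a=(a',a'')$ and $\ell=(x,y)$, the substitution $c=a'x$, $u=1/((1+a'')y)$ gives the definition of $\omega$.

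**Systems.** We use modified systems in which order $N$ coordinates of each block are *probes*, with energy $-Lx_i^2/2$. In Part B, a configuration also includes a cascade leaf $\alpha$, and order $N$ coordinates are *free*. Their energy is $\zeta_i(\alpha)x_i$, where the $\zeta_i$ are independent cascade fields of bounded variance.

The law of a system is invariant under rotations of the probes of a block, of the free coordinates together with their fields, and of the rows of one kind. Since $|x|^2\le CN$, each such coordinate satisfies $\mathbb E\langle e^{\varepsilon x_i^2}\rangle\le C$. Sites with the same mark are exchangeable.

**Perturbation.** Let $s=N^{2/5}$, and let $x^e_{\rm pr}$ be the probe part of $x^e$. Let $h_1,h_2,\dots$ list:

- independent Gaussian processes with covariances $(u_0\,\alpha\wedge\alpha'+\sum_eu_e\,x^e_{\rm pr}\cdot x'^e_{\rm pr}/N)^d$, for rational $u\in[0,1]^3$ and $d\ge1$;
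- the functions $s|x^e_{\rm pr}|^2/N$, and $s/N$ times the count of each mark–value pair.

Add $P=s\sum_r\varepsilon_r\theta_rh_r$ to the Hamiltonian, where $\theta_r\in[0,4]$ and $\varepsilon_r>0$ decreases fast enough. This changes $\mathbb E\log Z$ by $o(N)$, and $|\partial_{\theta_r}\mathbb E\log Z|\le8s^2$.

The usual norm bounds for Gaussian tensors give

$$
|\nabla P|\le\Xi s,\qquad\|\nabla^2P\|\le\Xi s/\sqrt N\qquad(|x|^2\le CN),\tag{11}
$$

where $\mathbb P(\Xi(\alpha)>t)\le e^{-Nt^2}$ for each fixed leaf and $t\ge C$. The Jensen and Cauchy–Schwarz inequalities give $\mathbb E\langle\mathbf 1_E\rangle\le e^{CN}\mathbb P(E)^{1/2}$ for an event $E$ concerning one leaf. Hence $\Xi$ has bounded Gibbs moments. The same argument and rotation invariance give $\mathbb E\langle e^{\varepsilon\zeta_i^2}\rangle\le C$.

We also have $\operatorname{Var}\log Z\le CN$. To see this, apply Fact 1 conditionally on the Haar matrices and on the Gaussian variables not attached to edges. Then apply the Poincaré inequalities for Gaussian measure and for $SO(N)$. Changing the sign of a probe exchanges the two components of the orthogonal group.

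**The state.** Put $\mathrm{pen}(\theta)=10s^2\sum_r(\theta_r-2)^2$. Suppose that $\theta$ maximizes $\mathbb E\log Z-\mathrm{pen}(\theta)$ up to $O(1)$. Then $\theta_r\in[1,3]$. With $\mu=20s^2(\theta_r-2)$, comparison with $\theta_r\pm u$ gives

$$
\mathbb E\log\big\langle e^{\pm u(s\varepsilon_rh_r-\mu)}\big\rangle\le10s^2u^2+O(1).
$$

By the variance bound and Jensen's inequality, $u\,\mathbb E\langle|s\varepsilon_rh_r-\mu|\rangle\le10s^2u^2+C\sqrt N$. Taking $u=N^{1/4}/s$ shows that $h_r/s$ concentrates.

Thus the probe norms and the frequencies concentrate, and Gaussian integration by parts gives (5) in the limit. Along a subsequence, the frequencies converge to some $\nu'$. By Fact 2, the probe overlaps, normalized by the number of probes, converge to $K^e(U)$ for two scalar paths $K^e$. Jointly, $\alpha\wedge\alpha'$ converges to the discretization of $U$, because Fact 1 fixes its law. We call $(K,\nu')$ the *state*.

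**Operation (R).** Turn a bounded number of probes $y$ into a row or into free coordinates, and set $y=0$ in $P$. By rotation invariance, $y$ has limit path $\operatorname{diag}(K^e)$ before the operation.

At that point $\mathbb E\langle|\partial_yP|^2\rangle=O(s^2/N)$, so (11) makes the change in $P$ negligible. After the operation, this change is an independent Gaussian of variance $O(s^2|y|^2/N)$, plus a term $O(s^2|y|^2/N)$. The moment bounds above thus verify the hypotheses of Lemmas 3 and 4(b).

**Operation (S).** Add a site with value $\sigma$, and a probe, to block $e$. Let $(b,b_0)$ be a uniform unit vector in the enlarged space. Multiply $\operatorname{diag}(O_e,1)$ on the left by the reflection that exchanges $(b,b_0)$ with the last basis vector. The product is Haar, and the new coordinates are

$$
\big(x^e+(\sigma-\tilde y)b,\ y\big),\qquad y=b\cdot x^e+b_0\sigma,\qquad\tilde y=\frac{b\cdot x^e}{1-b_0}.\tag{12}
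$$

Expand the change in $H+P$ to second order. Before the operation $b$ is independent of the system, so all terms have bounded moments and those from $P$ are negligible.

After the operation, expand at the new coordinates. Now $y$ is a probe, so $y$ and $\tilde y$ have bounded moments. Moreover, $(b,b_0)$ is the column of the Haar matrix belonging to the new site. Exchangeability of sites gives $\mathbb E\langle(b\cdot\nabla H)^2\rangle\le C\,\mathbb E\langle|\nabla H|^2\rangle/N$, and likewise for $P$. The log-weight is therefore bounded in $L^{3/2}$ under both measures.

By Jensen's inequality, each operation changes $\mathbb E\log Z$ by $O(1)$, uniformly in $\theta$. Hence every system within a bounded number of operations, or inverse operations, of a maximized system has a state along a subsequence. By Lemma 3 and Fact 1, operation (R) preserves the state. We check the same for (S) in Part C.

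### B. Proof of Proposition 5(a)

**Interpolating systems.** Take $L=0$, and use the cascade with the levels of $q$. We choose constants in the order $\eta,T_0,\varepsilon,\eta',\Lambda,M$, where $\eta,\varepsilon,\eta'$ are small and $T_0,\Lambda,M$ are large.

Turn a fraction $\eta'$ of the rows into probes. From the others form *slabs*, each with $M\pi_\kappa+O(1)$ rows of kind $\kappa$. A slab has $M_e$ coordinates $y^e$ in block $e$, and its weight is

$$
\exp\Big(-\frac12\sum_{i\in\text{slab}}x_i^TB_ix_i-\Lambda\sum_e\big||y^e|^2-M_eQ_e\big|\Big).\tag{13}
$$

The analysis of (R) also applies to the creation of a slab. Indeed, the Gaussian decay of (13) absorbs the change in $P$ after the operation.

In system $t\le t_*:=\lfloor(1-2\eta)N/M\rfloor$, the first $t$ slabs carry this weight. The remaining $n_e$ non-probe coordinates of block $e$ are free, with field variances $\Delta^e\in[0,T_0]^k$. Define

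$$
\Phi(t)=\max_{\Delta,\theta}\Big\{\mathbb E\log Z_t-\frac12\sum_en_e\,c(q^e)\cdot\Delta^e-\mathrm{pen}(\theta)\Big\}.
$$

**End points.** Under the original Gibbs measure, rotation invariance within each kind gives $\mathbb E\langle||y^e|^2-M_eQ_e|\rangle\le C\sqrt M$. Dropping rows increases the partition function. Taking $\Delta=0$ and using Jensen's inequality, we obtain, for all $t$,

$$
\Phi(t)/N\ge F_p-C\Lambda/\sqrt M-o(1).\tag{14}
$$

At $t=0$, adding fields to the probes can only increase the expected logarithm. The fields can then be rotated back to the sites. Relaxing the prescribed counts with multipliers $\lambda$ gives

$$
\frac{\Phi(0)}N\le\sum_e\delta_e\sup_\Delta\Big\{W_{\nu_e}(\Delta)-\frac{1-\eta'}2c(q^e)\cdot\Delta\Big\}+o(1)=\sum_e\delta_eS_{\nu_e}(q^e)+o_{\eta'}(1)+o(1).\tag{15}
$$

The last step holds because $W_{\nu_e}(\Delta)\le C+\frac12Q_e\sum_jm_j\Delta_j$ and $c_j(q^e)>m_jQ_e$. This bound on $W_{\nu_e}$ follows from its coupling representation and (21) below.

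**Location of the maximizer.** In the recursion of Fact 1, use $(\sum z_i)^m\le\sum z_i^m$ for $m\le1$ at each level. This bounds $\mathbb E\log Z_t$ by $CN$ plus the maximum over configurations of

$$
\frac12\sum_{e,j}m_j\Delta^e_j|x^e_{\rm free}|^2-\Lambda\sum_{\text{slabs},\,e}\big||y^e|^2-M_eQ_e\big|.
$$

The norm of each block is fixed. So if $\Lambda\ge kT_0$ and $\eta'\le c\eta$, the objective defining $\Phi(t)$ is at most $CN-c\eta N|\Delta|_1$. In view of (14), a choice $T_0=C/\eta$ ensures that all $\Delta^e_j<T_0$ at the maximizer.

Let $C_0$ denote constants that may depend on $\eta$ and $T_0$. Comparing $\Lambda$ with $\Lambda/2$, convexity gives

$$
\mathbb E\Big\langle\sum_{\text{slabs},\,e}\big||y^e|^2-M_eQ_e\big|\Big\rangle\le C_0N/\Lambda.\tag{16}
$$

**The free coordinates.** Fix any sequence $t=t_N<t_*$, and let $(\Delta,\theta)$ attain $\Phi(t+1)$. Pass to a subsequence on which $\Delta$, the composition of the slab, and the state converge. We omit the block index when possible. Let $a=1/\hat K$, and let $h$ be the path with increments $\Delta_j$ and no jump at $1$.

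Making a probe free multiplies the measure by $e^{y\zeta}$, where $(y,\zeta)$ has path $\operatorname{diag}(K,h)$. By Lemma 4, the reweighted $y$ has a path $q^\circ$ with modes

$$
\ell^\circ=1/(a-\hat h),
$$

and $\mathbb E\log Z$ increases by $\frac12\tau(\log(a\ell^\circ))$. By exchangeability, $q^\circ$ describes every free coordinate. Integration by parts gives $n_e^{-1}\partial_{\Delta_j}\mathbb E\log Z\approx c_j(q^\circ)/2$. At the levels of $q$, the optimality of $\Delta$ and (4) therefore yield

$$
c_j(q^\circ)\lesssim c_j(q),\qquad c(q)\cdot\Delta\approx c(q^\circ)\cdot\Delta=\tau(\ell^\circ\hat h)=\tau(a\ell^\circ)-1.\tag{17}
$$

The sequence $\ell^\circ-\hat K=\hat K^2\hat h/(1-\hat K\hat h)$ is nonnegative and nonincreasing. Hence $K(1)\le Q^\circ:=q^\circ(1)$. Splitting the norm of a block among slabs, free coordinates and probes, and using (16), we get $|Q^\circ_e-Q_e|\le\varepsilon$ for small $\eta'$ and large $\Lambda$.

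**One step.** Compare systems $t$ and $t+1$, at the same $(\Delta,\theta)$, with the system in which slab $t+1$ consists of probes. In (13), use $-\Lambda|u|\le-\lambda u/2$ for $|\lambda|\le2\Lambda$. Lemma 4 and (17) give

$$
\frac{\Phi(t+1)-\Phi(t)}M\lesssim\min_{|\lambda^e|\le2\Lambda}\Big\{\tau(\varphi_M(a+\lambda))+\sum_e\frac{M_e}{2M}\Big[\tau\big(a^e\ell^{\circ e}-1-\log\ell^{\circ e}\big)+\lambda^eQ_e\Big]\Big\}.
$$

The index $M$ means that the proportions of the slab replace $\pi_\kappa$ and $\delta_e$.

At the minimizing $\lambda$, write the derivative of the first term in $\lambda^e$ as $-M_eQ'_e/(2M)$. Then $Q'_e>0$ and $\lambda^e(Q_e-Q'_e)=-2\Lambda|Q_e-Q'_e|$. Moreover, $\lambda$ is the unconstrained minimizer when $Q'$ replaces $Q$.

Rescale $q^\circ$ by $u=Q'/Q^\circ$ in each block, and call the result $q'$. The rescaling error is $(1-u)\tau(a\ell^\circ)+\log u$, which is at most $C_0|1-u|$ by (17). With $\Omega^-$ as in Lemma 7, the right side is thus at most

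$$
\Omega^-_M(q')+C_0\sum_e|Q'_e-Q^\circ_e|-c\Lambda\sum_e|Q'_e-Q_e|.
$$

If $\sum_e|Q'_e-Q_e|>\varepsilon$, this is at most $\Omega(q)$ for large $\Lambda$, because $\Omega_M^-\le0$.

Otherwise, let $\tilde q=(q-C\varepsilon)_+$ on $[0,1)$ and $\tilde q(1)=Q'$. For a suitable $C$, (17) gives $\int_s^1q'\ge\int_s^1\tilde q$ at the levels of $q$. The left side is concave and nonincreasing in $s$. The right side is linear between levels and constant on $[0,m_1]$. The inequality therefore holds for all $s$, and Lemma 7 gives

$$
\Omega^-_M(q')\le\Omega_M(\tilde q)=\Omega(q)+o_\varepsilon(1)+o_M(1).
$$

Since $t_N$ was arbitrary, this bounds all the steps uniformly. Sum over $t<t_*$, use (14) and (15), and send the constants to their limits in reverse order. This proves (a). ∎

### C. Proof of Proposition 5(b)

**Relaxing the type.** Sum over all assignments of allowed values, with the additional energy

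$$
\Pi=-\Lambda\sum_{e,A,\sigma}\frac{(n_{A,\sigma}-\nu_e(\sigma|A)\,n_A)^2}{n_A},\qquad n_A=\sum_\sigma n_{A,\sigma},
$$

where $n_{A,\sigma}$ are the counts in block $e$.

Two classes whose frequencies differ by $d$ can be coupled so that only $O(dN)$ sites differ. Their log-partition functions then differ by at most $C\sqrt d\,N+o(N)$. Consequently the relaxation changes $F_p$ by $o_\Lambda(1)$. Also, any state satisfies $\Lambda|\nu'-\nu|^2\le C|\nu'-\nu|^{1/2}$, so that both $|\nu'-\nu|$ and the penalty per site are $o_\Lambda(1)$.

Adding a site changes $\Pi$ by $\lambda_{A,\sigma}+o(1)$, where $\lambda$ is the gradient of $\Pi$ at $\nu'$. By homogeneity, $\sum_e\delta_e\mathbb E_{\nu'_e}\lambda=o_\Lambda(1)$.

Take $L=\max_\kappa\|B_\kappa\|$, and turn a fraction $\eta$ of the rows of each kind into probes. This decreases the partition function. Count the probes as two further kinds of rows, and let $\Psi_\eta,\Omega_\eta$ be the functions obtained from (10) for this system.

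**Choosing an increment.** Scale all counts by $t/N$, rounding down and letting the probes fill the remainder, for $\varepsilon N\le t\le N$. Let $\Phi(t)=\max_\theta\{\mathbb E\log Z_t-\mathrm{pen}(\theta)\}$. By telescoping, for every fixed $M$ there is $t=t_N$ such that

$$
\frac{\Phi(t+M)-\Phi(t)}M\le F_p+C\varepsilon+o_\Lambda(1)+o(1).\tag{18}
$$

Evaluate both systems at the maximizer for $\Phi(t)$, which can only decrease the left side. They differ by $M\delta_e+O(1)$ operations (S) in block $e$, with marks in the right proportions, and by $M\pi_\kappa+O(1)$ operations (R). Work along a subsequence that realizes $\liminf F_p$ and has a state.

**Rows.** Put $a=1/\hat K-L$. By Lemma 4, a new row of kind $\kappa$ has modes $(a+B_\kappa)^{-1}$ and contributes

$$
-\frac12\tau\Big(\log\det(a+B_\kappa)+\sum_{e\in\kappa}\log\hat K^e\Big).\tag{19}
$$

By (7), its path is a uniformly Lipschitz function of $\sum_eK^e$. Pass to a uniform limit $g_\kappa$ of these functions. For any two replicas, equal or not, the average of $x_i^l(x_i^{l'})^T$ over the rows of kind $\kappa$ is then asymptotic to $g_\kappa$ evaluated at the total probe overlap.

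Indeed, by exchangeability the mean square of the difference reduces to a product over two distinct rows. Regard these rows as created by (R). In the limit they are independent given $U$, with covariance $g_\kappa$, so the product has mean zero.

In particular, the total overlap of block $e$ has a path $q^e$ whose modes $\ell^e$ are related to $a$ by (10).

**Sites.** Fix a block. Let $\bar B$ be the average of $(B_i)_{ee}$ over its coordinates, and put $\zeta=b\cdot\nabla H+\bar By$. By (12), the limiting log-weight of (S) is

$$
\lambda_\sigma-\tfrac12\bar B\sigma^2+\sigma\zeta-\tfrac12(y,\zeta)\,C\,(y,\zeta)^T,\qquad C=\begin{pmatrix}L-\bar B&1\\1&0\end{pmatrix}.
$$

The row overlaps show that $(y,\zeta)$ has a limit path. Write $\bar a=a+\bar B$. Using $B(a+B)^{-1}=I-a(a+B)^{-1}$, its modes are

$$
\hat\Gamma=\begin{pmatrix}\ell&\bar a\ell-1\\\bar a\ell-1&\bar a(\bar a\ell-1)\end{pmatrix}.
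$$

Direct multiplication gives

$$
\det(I+C\hat\Gamma)=\ell/\hat K,\qquad\hat\Gamma(I+C\hat\Gamma)^{-1}=\operatorname{diag}\big(\hat K,\ \bar a-1/\ell\big).
$$

Since $B_\kappa\preceq LI$, the determinant is at least one. Since $C$ has a positive eigenvalue, the matrix in (6) has an eigenvalue at least one. Hence (6) holds, uniformly along the approximations. Lemma 3 therefore applies, and (S) preserves the state.

After the Gaussian reweighting, the new site is the single site of Appendix A-D. With $g=a-1/\ell$, its variances are $\Delta_j=(g_j-g_{j+1})/m_j$ and its multipliers are $\lambda_\sigma+g_{k+1}\sigma^2/2$. By (7), both $g_{k+1}$ and $\sum_j\Delta_j$ are bounded.

Let $\tilde\nu_e$ be the resulting law of mark and value, and let $R$ be the overlap path averaged over marks. Reset $R_0$ to zero, which affects neither $c_j(R)$ for $j\ge1$ nor the limit of $R$.

Exchangeability of sites gives $\tilde\nu\approx\nu'$ and $R(1)\approx q(1)$. It also shows that $R$ and $q$ have the same limiting integral against every continuous function of $\sum_eK^e$. By (7) and (8), both limits are Lipschitz functions of that sum. Therefore $R$ and $q$ have the same limit.

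The function $W_{\tilde\nu_e}$ is concave by Lemma 6. At $\Delta$, it is touched from above by the function with the multipliers held fixed, whose gradient is $c(R)/2$. So $\Delta$ attains the supremum defining $S_{\tilde\nu_e}(R)$. By (4), the contribution of (S), averaged over marks, is

$$
\approx S_{\tilde\nu_e}(R)+\mathbb E_{\nu'_e}\lambda+\frac12\tau(a\ell-1)-\frac12\tau\big(\log(\ell/\hat K)\big).\tag{20}
$$

**Concluding.** Sum (19) with weights $\pi_\kappa$ and (20) with weights $\delta_e$. The terms $\log\hat K$ cancel, and $\tau(\Psi_\eta(a,\ell))=\Omega_\eta(q)$ by (10). Thus (18) becomes

$$
\sum_e\delta_eS_{\tilde\nu_e}(R^e)+\Omega_\eta(q)\lesssim\liminf F_p+C\varepsilon+o_\Lambda(1)+C_{\eta,\Lambda}/M.
$$

It remains to remove $\eta$. After (S), $\zeta-\bar B\sigma$ is asymptotic to $b\cdot\nabla H$ at the new coordinates, whose second moment is bounded independently of $\eta$. When $\zeta$ is bounded, the conditional variance of $\sigma$ given $\zeta$ is bounded below. Hence $R(1)-R(1-)\ge c_\Lambda>0$, and the modes of $q$ lie in a compact subset of $(0,\infty)^2$ that does not depend on $\eta$.

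The functions $\min_a\Psi_\eta(a,\ell)+\frac12\sum_e\delta_e\log\ell^e$ are concave and differentiable, and they converge as $\eta\to0$ to the differentiable function given by $\eta=0$. Their gradients therefore converge uniformly on this compact set. It follows that $\Omega_\eta(q)=\Omega(q)+o_\eta(1)$. Finally, $\Omega(q)\approx\Omega(R)$ by Lemma 8. Choosing $\Lambda$, then $\eta$, then $M$ proves (b) with the pair $R$. ∎

## Appendix C. Proofs of Theorem 1 and Theorem 2

### A. Proof of Theorem 1

**Finite approximations.** Fix $\nu$ and a small $\eta>0$. Round each $V_e$ to a finite part of $\eta\mathbb Z$. Partition the marks into finitely many intervals of positive mass, whose boundaries have mass zero. Average the conditional law of the value over each interval, and perturb it so that it has at least two atoms.

For a fine enough partition, martingale convergence shows that the resulting type $\nu^\eta$ can be coupled to $\nu$ with equal marks and with values at $L^2$ distance $O(\eta)$. Its values have entropy $O(\log(1/\eta))$, since their second moments are bounded. The functional (2) depends on the mark only through the conditional law of the value. We may therefore regard the intervals as the marks of $\nu^\eta$.

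Let $D_p$ be the minimum of $\|\mathbf r-\mathbf X\mathbf v\|^2/(2p)$ over the class of $\nu^\eta$. Then

$$
-\mathbb ED_p\le F_p/\beta\le-\mathbb ED_p+C\log(1/\eta)/\beta+o(1).
$$

**Lower bound.** Given $\vartheta$, apply Proposition 5(a) with $m_j=\gamma_j/\beta$ and the path values $(1-\chi^e/(\beta Q_e))q^e_j$. Divide by $\beta$ and let $\beta\to\infty$. By (9) and Lemma 9,

$$
\liminf\mathbb ED_p\ge\mathcal D(\nu^\eta;\vartheta)=\mathcal D(\nu;\vartheta)+o_\eta(1).
$$

**Upper bound.** Take $(\tilde\nu,q)$ from Proposition 5(b), with an error much smaller than $\eta$. Define $\vartheta$ with $k+1$ levels $\gamma_j=\beta m_j$, the values $q_j$ of the path, and $\chi^e=\chi$. For a discrete $V$,

$$
\frac{(\mathbb EVG_j)^2}{2\,\mathbb EV^2}\le\mathrm{KL}_j+I(V;G_j\,|\,A,G_1,\dots,G_{j-1}).\tag{21}
$$

Indeed, the right side is the relative entropy of $G_j$ conditional also on $V$, and a law with mean $u$ has relative entropy at least $u^2/2$.

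At the last level, $c_{k+1}=\chi+\beta Q$. So (21) and (9) give $\mathcal S_e\le S_{\tilde\nu_e}(q^e)/\beta$. The sum involving $\omega$ in (3) equals $-\Omega(q)/\beta$ when $\chi=0$. By Lemmas 8 and 9,

$$
\limsup\mathbb ED_p\le\mathcal D(\nu;\vartheta)+C\frac{\log(1/\eta)}\beta+C\chi\beta^C+C\eta(\beta/\chi)^C.
$$

With $\beta=\log^2(1/\eta)$ and $\chi=\beta^{-C-1}$, all the errors vanish as $\eta\to0$.

**Concluding.** The variable $\sqrt{D_p}$ is Lipschitz in $(O_1,O_2)$ for the Frobenius norm. It therefore deviates from its mean by $t$ with probability at most $Ce^{-cpt^2}$. The components of the orthogonal groups are exchanged by changing the sign of one site, which has a negligible effect. Hence $D_p-\mathbb ED_p\to0$ almost surely, simultaneously for a countable family of finite types that contains approximations of every $\nu$.

A sequence whose types converge to $\nu$ is eventually within $O(\eta\sqrt p)$ of the class of $\nu^\eta$. Conversely, the members of that class have types within $o_\eta(1)$ of $\nu$. Letting $\eta\to0$ proves (i), and a diagonal choice proves (ii). ∎

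### B. Proof of Theorem 2

**Achievability.** Let $\mathcal D(\nu)\le\eta$, with $\mathcal C(\nu)$ bounded. The growth of $f$ bounds $Q_1$. Take $(\mathbf v_p,\mathbf r_p)$ from Theorem 1(ii).

By the law of large numbers, there are vectors whose empirical laws converge to the law of $A_1+V_1$ and whose average penalty converges to $\mathbb Ef(A_1+V_1)$. Permute them to obtain $\mathbf w_p$ with $\|\mathbf w_p-\boldsymbol\beta_\star-\mathbf v_p\|=o(\sqrt p)$. The regularity of $\mathcal L$ gives

$$
\limsup\mathcal C_p(\mathbf w_p)\le\mathcal C(\nu)+C\sqrt\eta,\qquad\mathcal R(\mathbf w_p)\to Q_1.\tag{22}
$$

**Converse.** Consider a subsequence along which $\mathcal C_p(\mathbf w_p)$ has a finite limit and $\mathcal R(\mathbf w_p)$ converges. Put $\mathbf v=\mathbf w_p-\boldsymbol\beta_\star$ and $\mathbf r=\mathbf X\mathbf v$. Both have norm $O(\sqrt p)$, but a few entries may carry part of that norm.

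Let $I$ and $J$ index their $\lceil\varepsilon p\rceil$ entries of largest absolute value. Replace $\mathbf v_I$ and $\mathbf r_J$ by constant vectors of the same norms. If $f(u)/u^2\to\infty$, take $I=\emptyset$, since the squared entries of $\mathbf v$ are already uniformly integrable.

The modified types have a subsequential limit $\nu^\varepsilon$. By Assumption 2, the cost of the entries in $I$ and $J$ is determined by their norms up to $o_\varepsilon(1)$. Lower semicontinuity then gives

$$
\mathcal C(\nu^\varepsilon)\le\lim\mathcal C_p(\mathbf w_p)+o_\varepsilon(1),\qquad Q_1(\nu^\varepsilon)=\lim\mathcal R(\mathbf w_p).\tag{23}
$$

We claim that $\mathcal D(\nu^\varepsilon)=o_\varepsilon(1)$. Fix a finite partition of the marks and a finite grid of values. A *description* consists of:

- the sets $I$ and $J$;
- points of $\varepsilon\sqrt p$-nets of the relevant balls in $\mathbb R^I$ and $\mathbb R^J$;
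- the counts of rounded mark–value pairs outside $I$ and $J$, with total norm $O(\sqrt p)$.

There are at most $\exp(C\varepsilon\log(1/\varepsilon)p)$ descriptions for large $p$. For each of them, the minimum of $\|\mathbf r'-\mathbf X\mathbf v'\|/\sqrt p$ over matching pairs satisfies the concentration bound above. Its mean depends on the net points only through their norms, because the law of $\mathbf X$ is invariant under rotations of $\mathbb R^I$ and $\mathbb R^J$.

By a union bound, almost surely, replacing the net points by constant vectors changes every such minimum by $o_\varepsilon(1)$. Apply this to the description of $(\mathbf v,\mathbf X\mathbf v)$, and then refine the partition and the grid. Theorem 1(i) gives the claim.

Applied to minimizers, (23) shows that $\mathcal C_\star\le\liminf\min\mathcal C_p<\infty$, and (22) gives the reverse inequality. Applied to near-minimizers, (23) shows that their limiting risks lie in $\mathcal R_\star$. A diagonal argument in (22) shows that every point of $\mathcal R_\star$ occurs. ∎

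## Appendix D. Technical Lemmas

**Lemma 6.** *The function $W_\nu$ is concave on $[0,\infty)^k$.*

*Proof.* It suffices to treat one mark.

*Step 1: a Poincaré inequality.* Let $g$ be a standard Gaussian vector. Given $g$, draw $\iota$ from a finite set with probabilities $\exp(b_\iota+L_\iota\cdot g-\phi(g))$. Write $\langle\cdot\rangle$ for the conditional mean given $g$. We claim that for any vectors $u_\iota$,

$$
\min_{b'}\ \mathbb E\operatorname{Var}(u_\iota\cdot g+b'_\iota\,|\,g)\le\mathbb E|u_\iota-\langle u\rangle|^2.\tag{24}
$$

For smooth compactly supported $\psi_\iota(g)$, put $\tilde L=L-\langle L\rangle$ and

$$
D=D\psi=\nabla\psi-\langle\nabla\psi\rangle,\qquad\mathcal A\psi=-\operatorname{div}D+(g-\tilde L)\cdot D.
$$

Integration by parts conditionally on $\iota$ gives $\mathbb E[\psi'\mathcal A\psi]=\mathbb E[D\psi'\cdot D\psi]$ and Bochner's identity

$$
\mathbb E(\mathcal A\psi)^2=\mathbb E\big[\operatorname{tr}((\nabla D)^2)+|D|^2+D^T\langle\tilde L\tilde L^T\rangle D\big].
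$$

The matrix $\nabla D-\langle\nabla D\rangle$ is symmetric. Differentiating $\langle D\rangle=0$ gives $\langle\nabla D\rangle=-\langle D\tilde L^T\rangle$. With a prime denoting a conditionally independent copy,

$$
\langle\operatorname{tr}((\nabla D)^2)\rangle\ge\operatorname{tr}(\langle\nabla D\rangle^2)=\langle(\tilde L\cdot D')(\tilde L'\cdot D)\rangle\ge-\langle(\tilde L'\cdot D)^2\rangle.
$$

Hence $\mathbb E(\mathcal A\psi)^2\ge\mathbb E|D\psi|^2$. By Cauchy–Schwarz, the projection of $u_\iota\cdot g$ on the closure of the range of $\mathcal A$ has squared norm at most the right side of (24).

Now let $Z\in L^2$ be orthogonal to that range. Functions of $g$ are orthogonal to it, so we may assume $\langle Z\rangle=0$. Then $\langle\nabla Z\rangle=-\langle Z\tilde L\rangle$, so $\mathcal AZ=0$ is an elliptic system and $Z$ is smooth. Testing against $\chi^2Z$ for a cutoff $\chi(g)$ gives $\mathbb E|D(\chi Z)|^2=\mathbb E[Z^2|\nabla\chi|^2]$. Letting $\chi\uparrow1$ yields $DZ=0$. Thus $Z$ is a function of $g$ plus a function of $\iota$, which proves (24).

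*Step 2: concavity in the variances.* Suppose that $L_\iota$ has blocks $\sqrt{\Delta_j}\,v_{\iota,j}$, possibly together with a fixed block. For a law $\pi$ of full support, consider $\min_b\{\mathbb E\phi-\pi\cdot b\}$.

Move $\Delta>0$ linearly and let $u=\dot L$. On block $j$ we have $\ddot L=-(\dot\Delta_j/2\Delta_j)^2L$. Move the minimizing $b$ linearly in the direction $b'$. By Gaussian integration by parts, the second derivative of the objective is

$$
\mathbb E\operatorname{Var}(u_\iota\cdot g+b'_\iota\,|\,g)-\mathbb E|u_\iota-\langle u\rangle|^2.
$$

By (24), this is nonpositive for some $b'$. Along every line, the minimum is thus touched from above at every point by a function with nonpositive second derivative. It is therefore concave.

*Step 3: passage to the cascade.* Take $\iota=(\alpha,\sigma)$ on the finite tree of Fact 3. Let the fixed block encode the log-weights of the tree, and let $\pi$ be the product of the uniform law and $\nu$. By convexity and the symmetries of the tree, $b$ may be taken to depend on $\sigma$ only.

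Subtract the free energy of the tree and let its degree tend to infinity. By Fact 3 and Lemma 3, the objective converges to $W(\Delta,b)-\mathbb E_\nu b$. These objectives are uniformly Lipschitz in $b$ and, by Jensen's inequality, uniformly coercive modulo constants. Their minima therefore converge to $W_\nu(\Delta)$. ∎

**Lemma 7.** *For a pair $q$ of step paths with positive modes $\ell$, define*

$$
\Omega^-(q)=\sup_a\inf_{\lambda\in\mathbb R^2}\tau\big(\Psi(a+\lambda,\ell)\big).
$$

*Here $a=(a_j)$ is coordinatewise nondecreasing, and $a_1+\lambda$ lies in the domain of $\varphi$. Then $\Omega^-\le\min(\Omega,0)$. For fixed levels and fixed $q(1)$, the function $\Omega^-$ is nondecreasing in every $c_j(q^e)$.*

*Proof.* Choose $\lambda$ so that $a_1+\lambda$ minimizes $\Psi(\cdot,\ell_1)$. The other coefficients of $\tau$ are negative, so (10) gives $\Omega^-\le\Omega$.

Write $a_{j+1}=a_j+m_jg_j$ with $g_j\ge0$, and $Q=q(1)$. By (4),

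$$
\Omega^-(q)=\sup_{g\ge0}\Big\{Y(g)-\frac12\sum_e\delta_e\,c(q^e)\cdot g^e\Big\}-\frac12\sum_e\delta_e\big(1+\tau(\log\ell^e)\big),
$$

where $Y(g)=\min_{a_1}\{\tau(\varphi(a))+\frac12\sum_e\delta_eQ_ea^e_{k+1}\}$.

The Hessian of $\varphi$ is a positive combination of the entrywise squares of $(a+B_\kappa)^{-1}$. By the Schur product theorem it decreases with $a$, so $\tau(\varphi(a))$ is strictly convex in $a_1$. Also $\tau(\varphi(a))\ge\varphi(a_1)$. The minimum is therefore unique and interior.

At this minimum, let $q^*$ be the path whose modes $\ell^*$ are associated with $a$ by (10). Then $q^*(1)=Q$ and $\partial Y/\partial g^e_j=\delta_ec_j(q^{*e})/2$. Holding $a_1$ fixed shows that

$$
Y(g)\le\frac12\sum_{e,j}\delta_eQ_em_jg_j^e+C\log(2+|g|).
$$

Since $c_j(q)>m_jQ$, the supremum over $g$ is attained. At a maximizer, $c_j(q^*)\le c_j(q)$, with equality when $g_j>0$.

In each block, the envelope theorem shows that the derivative of $\Omega^-$ in $c_j$ is a positive multiple of

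$$
1/\ell_{j+1}-1/\ell_j-m_jg_j.\tag{25}
$$

This holds almost everywhere along any segment, which suffices because $\Omega^-$ is locally Lipschitz.

If $g_j=0$, then (25) is nonnegative. Suppose $g_j>0$. Then $c_j(q^*)=c_j(q)$, while $c_i(q^*)\le c_i(q)$ at the neighboring levels. Since $q_j=(c_{j+1}-c_j)/(m_{j+1}-m_j)$, where $c_{k+1}=Q$, it follows that $q^*_j\le q_j$ and $q^*_{j-1}\ge q_{j-1}$. Hence $\ell_{j+1}\le\ell^*_{j+1}$ and $\ell_j\ge\ell^*_j$.

It remains to check that $1/\ell^*_{j+1}-1/\ell^*_j\ge a_{j+1}-a_j$. Write $M=(a+B)^{-1}$, and let a bar denote the average over the coordinates of block $e$. The derivatives of $1/\ell^{*e}-a^e$ in $a^e$ and in the other variable $a^{e'}$ are

$$
\overline{M_{ee}^2}\big/\big(\overline{M_{ee}}\big)^2-1\ge0\qquad\text{and}\qquad\overline{M_{ee'}^2}\big/\big(\overline{M_{ee}}\big)^2\ge0.
$$

This proves the monotonicity. Comparison with the path that vanishes on $[0,1)$ gives $\Omega^-(q)\le\omega(\beta Q)\le0$. ∎

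**Lemma 8.** *Let $\rho$ be supported in $[0,t_0]$. On $[0,J]^2$ with $J\ge1$, the gradient of $\omega$ is bounded and Lipschitz with constants $CJ^C$, where $C$ depends only on $t_0$ and $\delta$. It changes by $o_\varepsilon(1)$, uniformly on this square, when the spectrum is moved by at most $\varepsilon$. If two sequences of step paths have the same limit, so do their values of $\Omega$.*

*Proof.* First let $\rho$ be finitely supported. Lagrange duality gives

$$
\mathcal G(x)=\max\Big\{\frac12\int(\log M-xtM)\,d\rho:\ M>0,\ \int M\,d\rho=1\Big\}.
$$

So $\mathcal G$ is convex and $-t_0/2\le\mathcal G'\le0$. Substituting $c=|x|c'$ in its definition shows that $\mathcal G+\frac12\log|x|$ is concave on each half-line, so $\mathcal G''\le1/(2x^2)$. For $|x|t_0\le1/2$, the optimal $c$ has $c+xt\ge1/2$, so $\mathcal G''\le2t_0^2$. Thus $0\le\mathcal G''\le2t_0^2$ everywhere.

The optimal $u$ in $\omega$ solves

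$$
\tfrac\delta2(u-1)-u^2xy\,\mathcal G'(x-uxy)=0.
$$

The left side increases in $u$ with slope at least $\delta/2$. So $u\in(0,1]$ is unique and Lipschitz in $(x,y)$, with a polynomial constant. The bounds follow from

$$
\nabla\omega=\big((1-uy)\mathcal G',\ -\tfrac\delta2-ux\,\mathcal G'\big).
$$

Moving the spectrum by $\varepsilon$ changes $\mathcal G(x)$ by at most $\varepsilon|x|/2$. The Arzelà–Ascoli theorem extends the bounds to general $\rho$ and gives the second statement.

For the last statement, take $\beta=1$ and let $r(s)$ be the first-order Taylor remainder of $\omega(\ell(s))$ at $\ell(0)$. Then

$$
\Omega(q)=\omega(\ell(0))+\nabla\omega(\ell(0))\cdot(q(1)-\ell(0))-\int_0^1r(s)\,s^{-2}\,ds.
$$

Since $|\ell(s)-\ell(0)|\le s|q(1)|$, we have $|r(s)|\le Cs^2$, and dominated convergence applies. ∎

**Lemma 9.** *Let $J\ge2$ bound $\gamma_k,\chi^e,1/\chi^e$ and $Q_e$. Suppose that $\nu$ and $\nu'$ can be coupled with equal marks and with values at $L^2$ distance at most $\eta\le1$. Keeping the ratios $q_j^e/Q_e$ fixed,*

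$$
|\mathcal D(\nu;\vartheta)-\mathcal D(\nu';\vartheta)|\le CJ^C\eta,
$$

*uniformly in $k$. The ratios may be chosen freely if $Q_e=0$. Moreover, (2) is continuous in $(c_j^e)$.*

*Proof.* By Talagrand's transport inequality [26], applied conditionally, we can write $G_j=G_j^0+E_j$, where the $G_j^0$ are independent standard Gaussians and $\mathbb EE_j^2\le2\,\mathrm{KL}_j$. Put $\mathcal K=\sum_j\mathrm{KL}_j/\gamma_j$. Since $c_j\ge\chi+\gamma_jQ$, Bessel's inequality gives, for every $Z\in L^2$,

$$
\Big(\sum_j\frac{(\mathbb EZG_j)^2}{c_j}\Big)^{1/2}\le\|Z\|_2\Big(\chi^{-1/2}+\Big(\frac{2\mathcal K}{Q+\chi/\gamma_k}\Big)^{1/2}\Big).
$$

The supremum in (2) is nonnegative. Taking $Z=V$ shows that it may be restricted to couplings with $\mathcal K\le CJ^C$, also after a sufficiently small relative change of the $c_j$.

Given such a coupling, draw $V'$ conditionally on $(A,V)$. This leaves every $\mathrm{KL}_j$ unchanged, and $Z=V-V'$ bounds the change of the objective by $CJ^C\eta$. The relative change of each $c_j$ is also at most $CJ^C\eta$.

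Finally, the sum involving $\omega$ in (3) is the sum of the increments $q_j-q_{j-1}$ multiplied by averages of $-\nabla\omega$. Lemma 8 bounds its change. ∎
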